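\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\let\epsilon\varepsilon
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}[1]{\mathbb P\left\{#1\right\}}
\newcommand{\sr}[2]{\stackrel{(#1)}{#2}}
\newcommand{\best}{{i^*}}
\newcommand{\true}{\theta^*}
\newcommand{\conf}{\tilde\Theta_t}
\newcommand{\mingap}{\Delta_{\min}}
\newcommand{\maxgap}{\Delta_{\max}}

\title{A Short Proof of Bounded Regret for Structured Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lattimore and Munos showed that the algorithm UCB-S has finite expected regret in a structured bandit whenever
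an accurate estimate of the best arm's mean is enough to certify that arm. We give a short proof of their bound,
with the same constants and one term fewer. On every sequence of rewards, the regret is at least linear and at
most logarithmic in the time of the last mistake made with a valid confidence set. Comparing the two bounds
proves the theorem, and the only probabilistic step is one union bound.
\end{abstract}

\section{Introduction}

In a $K$-armed bandit a learner repeatedly selects an arm and observes a noisy reward. Her regret is the mean
reward lost by not always selecting the best arm. When the arms are unrelated, a consistent learner has regret
growing at least logarithmically with time \cite{LR85}. In a structured bandit the means are known functions
$\mu_1,\ldots,\mu_K$ of one unknown parameter $\true$, and the regret may stay bounded.

The simplest example has $\mu_1(\theta)=\theta$ and $\mu_2(\theta)=-\theta$. Playing the better arm reveals the
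sign of $\true$, so the learner eventually has no reason to try the other. Lattimore and Munos
\cite[Thm.~3]{LM14} turned this observation into an explicit finite regret bound for the optimistic algorithm
UCB-S on an arbitrary parameter space. Their proof starts from a logarithmic bound on the expected regret and a
separate tail bound on the number of plays of each sub-optimal arm. It cuts time at a fixed threshold and uses
the logarithmic bound before it. After the threshold, a pigeonhole argument and the tail bound control the
probability that the best arm is under-sampled, and these probabilities are summed.

Our contribution is to replace these stages by one deterministic inequality, Equation (\ref{eq:sandwich}),
evaluated at a single time-step. No tail bound on the number of plays is needed, and the regret is not divided
into an early and a late part. We keep two elementary ingredients of \cite{LM14}, both proven here: the union
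bound for the confidence set, and the fact that a mistake requires wide confidence intervals.

UCB-S extends UCB \cite{ACF02}, and a version for finitely many models is due to Azar et al.\ \cite{ALB13}. For
finite parameter spaces, the condition for finite regret essentially goes back to Agrawal et al.\ \cite{ATA89}.
Later finite regret bounds for general structures concern other algorithms \cite{GCMJY18,TLR20,JZ20}. Apart from
\cite{LM14}, the closest argument we know is that of Papini et al.\ \cite{PTRLP21} for linear contextual bandits,
which builds on Hao et al.\ \cite{HLS20}. On an event of high probability, they compare a linear with a sub-linear
term to find a deterministic time after which there is no regret. Here the time is random, and failures of the
confidence set are counted rather than excluded. Bounding elapsed time by a sum of logarithmic sample counts is
familiar from best-arm identification \cite{KTAS12}. Playing a gap-based lower bound on the regret against an
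upper bound is the self-bounding idea of \cite{GSE14,ZS21}. Reducing an optimistic analysis to one concentration
statement and a deterministic remainder is also standard; see \cite{Kri25} for the case of logarithmic regret.

\section{Notation}

\paragraph{General.}
We follow \cite{LM14}. Logarithms are natural, and $\omega(x)$ is the least positive integer $y$ such that
$z\geq x\log z$ for every $z\geq y$.

\paragraph{Bandits.}
There are $K\geq2$ arms, a set $\Theta$, known functions $\mu_i:\Theta\to\mathbb R$ and an unknown
$\true\in\Theta$. An arm maximising $\mu_i(\true)$ is denoted by $\best$. The gaps are
$\Delta_i=\mu_\best(\true)-\mu_i(\true)$, the sub-optimal arms form the set $A'=\{i:\Delta_i>0\}$, and $\mingap$
and $\maxgap$ are the smallest and largest gaps in $A'$. The learner plays $I_t$ at time-step $t$, and $T_i(t)$
counts the plays of arm $i$ up to and including $t$. The regret is $R_n=\sum_{t=1}^n\Delta_{I_t}$.

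The rewards of arm $i$ are independent with mean $\mu_i(\true)$. Each reward $X$ satisfies
$\E e^{\lambda(X-\E X)}\leq e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, where $\sigma>0$ is known.
For the average $\hat\mu_{i,s}$ of the first $s$ rewards of arm $i$ and $u>0$, Chernoff's bound reads
\begin{equation}\label{eq:chernoff}
\Prob{|\hat\mu_{i,s}-\mu_i(\true)|\geq u}\leq 2\exp\left(-\frac{su^2}{2\sigma^2}\right).
\end{equation}

\section{Structured UCB}

The algorithm keeps the parameters that are compatible with the observed averages and acts optimistically among them.

\begin{algorithm}[H]
\caption{UCB-S \cite{LM14}}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} $\mu_1,\ldots,\mu_K$ and $\alpha>0$
\For{$t=1,2,\ldots$}
\State $\conf\leftarrow\Big\{\theta\in\Theta:\ |\mu_i(\theta)-\hat\mu_{i,T_i(t-1)}|<
\sqrt{\frac{2\alpha\sigma^2\log t}{T_i(t-1)}}\ \text{ whenever }T_i(t-1)>0\Big\}$
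\State Play an arm $I_t$ maximising $\sup_{\theta\in\conf}\mu_i(\theta)$, or any arm if $\conf=\emptyset$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:conv}
Two conventions are taken from the proofs in \cite{LM14}. First, the radius above is the one analysed there,
although the pseudocode of that paper omits the factor $2$. Appendix \ref{app:radius} shows that the published
bound also holds for the radius as printed. Second, an arm that is strictly best at every point of a non-empty
$\conf$ is a maximiser in line 4, and we require that it be played. This is automatic if the suprema are attained.
It is used implicitly in \cite[Lem.~7]{LM14}, and the theorem is false without it (Appendix \ref{app:ties}).
All other ties are broken arbitrarily.
\end{remark}

\section{Theorems}

The hypothesis of \cite{LM14} is that, for some $\epsilon>0$ and all $\theta\in\Theta$,
\begin{equation}\label{eq:cond}
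|\mu_\best(\theta)-\mu_\best(\true)|<\epsilon\quad\implies\quad\mu_\best(\theta)>\mu_i(\theta)\ \text{ for all }i\neq\best.
\end{equation}
Taking $\theta=\true$ shows that the best arm is unique. Put
\[
c=8\alpha\sigma^2,\qquad x=\frac{cK}{\min\{\epsilon,\mingap\}^2},\qquad
\omega^*=\omega(x)=\max\left\{\omega\left(\frac{cK}{\epsilon^2}\right),\ \omega\left(\frac{cK}{\mingap^2}\right)\right\}.
\]
Let $B_n$ be the number of time-steps $t\leq n$ at which the confidence set fails, meaning that $\true\notin\conf$.
The first theorem involves no probability.

\begin{theorem}\label{thm:path}
Assume (\ref{eq:cond}) and let $\alpha>0$. For every $n$ and every sequence of rewards, UCB-S satisfies
\[
R_n\leq\sum_{i\in A'}\left(\frac{c\log\omega^*}{\Delta_i}+\Delta_i\right)+\maxgap\left(2B_n+\frac{5K}2\right).
\]
\end{theorem}

Taking expectations gives the main result. It is \cite[Thm.~3]{LM14} with the additive term
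$\maxgap K^3/\omega^*$ removed.

\begin{theorem}\label{thm:finite}
Assume (\ref{eq:cond}) and let $\alpha=4$. For every $n$, UCB-S satisfies
\[
\E R_n\leq\sum_{i\in A'}\left(\frac{32\sigma^2\log\omega^*}{\Delta_i}+\Delta_i\right)+3\maxgap K.
\]
\end{theorem}

The idea is to look at the last time $\tau$ at which the algorithm errs although its confidence set is valid.
Failures aside, optimism allows each sub-optimal arm only $O(\log\tau)$ plays. The best arm also has only
$O(\log\tau)$ plays by time $\tau$, since otherwise (\ref{eq:cond}) would have prevented the error. But $\tau$
plays have been made, so $\tau$ cannot be large.

\section{Proof of Theorems \ref{thm:path} and \ref{thm:finite}}\label{sec:proof}

Call a time-step $t$ an \emph{unforced error} if $\true\in\conf$ and $I_t\in A'$. The following lemma collects
the two observations on widths made in \cite[proof of Thm.~2 and Lem.~7]{LM14}.

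\begin{lemma}\label{lem:width}
If $t$ is an unforced error with $I_t=i$, then
$\displaystyle T_i(t-1)\leq\frac{c\log t}{\Delta_i^2}$ and $\displaystyle T_\best(t-1)\leq\frac{c\log t}{\epsilon^2}$.
\end{lemma}

\begin{proof}
Since $\true\in\conf$, the triangle inequality gives $T_j(t-1)(\mu_j(\theta)-\mu_j(\true))^2\leq c\log t$ for every
arm $j$ and every $\theta\in\conf$. The first claim follows because
$\sup_{\theta\in\conf}\mu_i(\theta)\geq\mu_\best(\true)=\mu_i(\true)+\Delta_i$ by optimism. For the second,
$\best$ was not played, so it fails to be strictly best at some $\theta\in\conf$. By (\ref{eq:cond}), this
$\theta$ has $|\mu_\best(\theta)-\mu_\best(\true)|\geq\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
Let $\tau$ be the last unforced error in $\{1,\ldots,n\}$. If there is none, then $R_n\leq\maxgap B_n$ and we are
done. With $S=\maxgap B_n+\sum_{i\in A'}\Delta_i$ and $H=\sum_{i\in A'}c/\Delta_i$ we have
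\begin{equation}\label{eq:sandwich}
\boxed{\ \mingap\left(\tau-\frac{c\log\tau}{\epsilon^2}\right)\ \sr{a}{\leq}\ R_n\ \sr{b}{\leq}\ S+H\log\tau.\ }
\end{equation}
Here (a) holds because, by Lemma \ref{lem:width}, at most $c\log\tau/\epsilon^2$ of the first $\tau$ plays are
optimal. For (b), the lemma applied to the last unforced error $t\leq\tau$ with arm $i$ shows that this arm makes
at most $1+c\log\tau/\Delta_i^2$ of them. All remaining regret comes from the $B_n$ failures.

Since $c/\epsilon^2\leq x/K$ and $H\leq(1-1/K)\mingap x$, the two ends of (\ref{eq:sandwich}) give
\begin{equation}\label{eq:self}
\tau\leq S/\mingap+x\log\tau.
\end{equation}
It only remains to solve for $\log\tau$. Let $w=\max\{\omega^*,8\}$, so that $w\geq x\log w\geq2x$. If $\tau>w$, then
\[
2x\log\frac\tau w\ \sr{a}{\leq}\ \tau-w\ \sr{b}{\leq}\ \frac S\mingap+x\log\frac\tau w,
\]
where (a) uses $2x\leq w$ and $\log u\leq u-1$, and (b) uses (\ref{eq:self}) and $w\geq x\log w$.
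Hence $x\log(\tau/w)\leq S/\mingap$, which is also true if $\tau\leq w$. Moreover $x\log(w/\omega^*)$ vanishes
unless $w=8$, when it is at most $x\log w\leq8$. Thus $x\log(\tau/\omega^*)\leq S/\mingap+8$, and
\[
H\log\frac\tau{\omega^*}\ \leq\ \frac{K-1}K\,(S+8\mingap)\ \leq\ \frac{K-1}K\,\maxgap(B_n+K+7)\ \leq\ \maxgap\left(B_n+\frac{5K}2\right),
\]
because $5K^2-2(K-1)(K+7)=3(K-2)^2+2>0$. Substitute this into the right side of (\ref{eq:sandwich}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
A failure at time-step $t$ requires an arm $i$ and a sample size $1\leq s<t$ with
$|\hat\mu_{i,s}-\mu_i(\true)|\geq\sqrt{2\alpha\sigma^2\log(t)/s}$. By (\ref{eq:chernoff}) and the union bound,
\begin{equation}\label{eq:union}
\E B_n\leq2K\sum_{t\geq2}(t-1)t^{-\alpha}.
\end{equation}
For $\alpha=4$ the series equals $\zeta(3)-\zeta(4)=0.119\ldots<1/8$, so $\E B_n\leq K/4$.
Now take expectations in Theorem \ref{thm:path}.
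\end{proof}

\begin{remark}
For every $\alpha>2$, (\ref{eq:union}) gives $\E B_n\leq2K/(\alpha-2)$ and hence finite regret, whereas the
summation of tail bounds in \cite{LM14} needs $\alpha>3$. Also, the upper bound in (\ref{eq:sandwich}) does not use
(\ref{eq:cond}). Replacing $\tau$ by $n$ in it and taking expectations recovers the logarithmic bound for arbitrary
$\true$ \cite[Thm.~2]{LM14}.
\end{remark}

\section{Conclusion}

Under condition (\ref{eq:cond}), UCB-S pays a fixed cost plus at most $2\maxgap$ for each failure of its confidence
set. The distribution of the rewards matters only through the expected number of failures. The argument does not
improve the leading term of \cite{LM14}, and it says nothing about the ambiguous parameters discussed there, for
which (\ref{eq:cond}) fails but other algorithms may have finite regret.

\appendix

\section{The Printed Radius}\label{app:radius}

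The appendices concern only the conventions of Remark \ref{rem:conv} and are not used in Section \ref{sec:proof}.
Read literally, the pseudocode of \cite{LM14} with $\alpha=4$ is Algorithm \ref{alg} with $\alpha=2$. The series in
(\ref{eq:union}) then diverges, and the proof in \cite{LM14} does not apply. We show that the published bound
is true for this algorithm as well.

\begin{theorem}
Assume (\ref{eq:cond}) and let $\bar\omega=\omega(32\sigma^2K/\min\{\epsilon,\mingap\}^2)$.
Algorithm \ref{alg} with $\alpha=2$ satisfies
\[
\E R_n\leq\sum_{i\in A'}\left(\frac{32\sigma^2\log\bar\omega}{\Delta_i}+\Delta_i\right)+3\maxgap K+\frac{\maxgap K^3}{\bar\omega}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: Counting failures.}
We use peeling as in \cite{GM11}, together with Ville's inequality \cite{Vil39}: a non-negative supermartingale
started at $1$ ever reaches a level $y>0$ with probability at most $1/y$.
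Fix an arm $i$ and integers $t\geq2$ and $a\geq1$. Put $Y_s=s(\hat\mu_{i,s}-\mu_i(\true))/\sigma$ and
$\lambda=\frac43\sqrt{\log(t)/a}$. If $|Y_s|\geq2\sqrt{s\log t}$ and $u=\sqrt{s/a}\in[1,2]$, then
\[
\lambda|Y_s|-\frac{\lambda^2s}2\geq\frac89\,u(3-u)\log t\geq\frac{16}9\log t.
\]
Both processes $\exp(\pm\lambda Y_s-\lambda^2s/2)$ are supermartingales, so such an $s\in[a,4a]$ exists with
probability at most $2t^{-16/9}$. The blocks $[a_j,4a_j]$ with $a_j=(4^j-1)/3$ and $j\geq1$ cover the positive
integers. Therefore
\[
\E B_n\sr{a}{\leq}2K\sum_{j\geq1}\sum_{t>a_j}t^{-16/9}
\sr{b}{\leq}\frac{18K}7\sum_{j\geq1}\left(a_j+\tfrac12\right)^{-7/9}
\sr{c}{\leq}\frac{18K}7\left((3/2)^{-7/9}+\frac{(16/3)^{-7/9}}{1-4^{-7/9}}\right)\sr{d}{\leq}3K,
\]
where (a) holds since only sample sizes $s<t$ can occur, (b) since $t^{-16/9}\leq\int_{t-1/2}^{t+1/2}z^{-16/9}dz$ by
convexity, (c) since $a_1=1$ and $a_j+\frac12\geq4^j/3$, and (d) since the two terms in the bracket are below
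$0.73$ and $0.42$.

\emph{Step 2: Bounding the regret.}
Define $x$, $S$, $H$ and $\tau$ as before with $\alpha=2$, so that $\bar\omega=\omega(2x)$.
If $\tau\geq\bar\omega$, then $x\log\tau\leq\tau/2$, and (\ref{eq:self}) gives $\tau\leq2S/\mingap$.
Applying $\log u\leq u/e$ to $u=\tau/\bar\omega^2$ yields
\[
\log\tau\leq2\log\bar\omega+\frac{2S}{e\mingap\bar\omega^2},
\]
which is also true if $\tau<\bar\omega$. Taking $z=3\bar\omega$ in the definition of $\omega$ shows that
$2x\leq3\bar\omega$. Since $H\leq\mingap x$, (\ref{eq:sandwich}) now gives
\[
R_n\leq2H\log\bar\omega+S+\frac{3S}{e\bar\omega},
\]
and this is trivial if there is no unforced error. By Step 1,
$\E S\leq\sum_{i\in A'}\Delta_i+3\maxgap K\leq(4K-1)\maxgap$. The result follows because $3(4K-1)/e\leq K^3$ for $K\geq2$.
\end{proof}

\section{Ties}\label{app:ties}

Let $\Theta=\{(a,b)\in[0,1]^2:a>b\}$ with $\mu_1(a,b)=a$ and $\mu_2(a,b)=b$. Condition (\ref{eq:cond}) holds for
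every $\true$ and $\epsilon$. Take noiseless rewards and any $\sigma>0$, so that $\true\in\conf$ for all $t$, and
suppose that all ties go to arm $2$. If this arm were played only finitely often, its confidence interval would
eventually contain $[0,1]$. From then on the two suprema in line 4 would be equal and arm $2$ would be played at
every time-step, a contradiction. Hence $R_n\to\infty$, so some rule for ties, such as the one in
Remark \ref{rem:conv}, is necessary.

\end{document}
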